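\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,latexsym}
\usepackage{hyperref}
\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{myproof}{\noindent{\bf Proof} }{\hfill$\Box$\vskip 5mm}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\Int}{\mathrm{int}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Closed}{\textsc{Closed}}
\newcommand{\Freq}{\textsc{Frequent}}
\newcommand{\Gen}{\textsc{Generators}}

\begin{document}
\begin{frontmatter}
\title{Beyond Confluences: Dichotomy Theorems for\\ Connected Closed Pattern Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines which constraints can be added to connectivity without losing efficient closed pattern mining. Patterns are the connected vertex sets of a graph that satisfy constraints taken from a fixed finite set of Boolean relations. Assuming $\mathrm P\neq\mathrm{NP}$, the support-closed patterns can be listed in output-polynomial time in exactly two cases: all relations are closed under union, and the language is then a confluence, or all relations only forbid sets of at most three items. With a frequency threshold only the second case remains. For strongly connected or multiplex patterns, without a threshold, only the first remains. We also classify the listing of frequent generators, the setting in which both objects and items are constrained, and forbidden sets of bounded size according to the sizes of their connected components. Finally we exhibit a graph $H$ for which the maximal connected induced $H$-free subgraphs cannot be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$. This contradicts a statement in the literature on finite families of forbidden graphs. We prove that statement when each forbidden graph has at most two components.
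\end{abstract}
\end{frontmatter}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Closed pattern mining summarizes a set of objects by its \emph{support-closed} patterns, those that lose some object as soon as they are made more specific. In formal concept analysis the pattern language is a lattice and these patterns are the fixed points of a closure operator \cite{GW}. Connected subgraphs do not form a lattice, yet M.~Boley and co-authors showed that they still admit such an operator \cite{Boley}. H.~Soldano isolated the underlying order structure, the \emph{confluence}, and proved that a part of a lattice admits a support closure operator for every dataset exactly when it is a subconfluence \cite{Soldano}. He also proposed to refine a language of connected patterns by composing it with an abstraction, that is, with a constraint closed under union. His algorithm needs a strongly accessible language. Directed graphs, multiplex networks, the construction of implication bases and the simultaneous reduction of the intensional and extensional spaces are left there as further work.

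This theory tells us when a closure operator exists. It does not tell us when the closed patterns can be listed efficiently. Are abstractions the only constraints that can be combined with connectivity? Do they remain usable once we ask for frequent patterns? Some partial answers are known. K.~Haraguchi and H.~Nagamochi list the closed patterns of a confluence with polynomial delay, without a frequency threshold, provided that its maximal elements inside a given set can be computed in polynomial time \cite{HN}. Maximal connected sets avoiding forbidden pairs can be listed by the method of S.~Cohen, B.~Kimelfeld and Y.~Sagiv \cite{CKS}. On the other hand, under arbitrary constraints \cite{BL}, even recognizing a closed itemset is coNP-complete \cite{BBL}.

We give a complete answer in the framework that T.~Schaefer introduced for satisfiability \cite{Schaefer} and that N.~Creignou and J.-J.~H\'ebrard used for listing models \cite{CH}. A finite set $\Gamma$ of Boolean relations is fixed, and a pattern language is given by a graph together with any conjunction of constraints from $\Gamma$. Call $\Gamma$ \emph{$k$-negative} if its relations only forbid sets of at most $k$ items. The following table gives the sets $\Gamma$ for which listing is possible in incremental polynomial time. For every other $\Gamma$ there is no output-polynomial algorithm unless $\mathrm P=\mathrm{NP}$.

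\begin{center}\small
\begin{tabular}{l|c|c}
 & connected & strongly connected,\\
 & & or multiplex\\ \hline
closed patterns & union-closed or 3-negative & union-closed\\
frequent closed patterns & 3-negative & none\\
frequent generators & 1-negative & none
\end{tabular}
\end{center}

So the construction of \cite{Soldano} is the only tractable one for closed patterns, with a single exception. This exception has in general no closure operator, and it stops at three items. Without connectivity, the maximal sets avoiding forbidden sets of any bounded size can be listed in incremental polynomial time \cite{EG}. With connectivity, size four is already intractable. A second dichotomy locates the difficulty. Forbidden sets of any bounded size are harmless if each has at most two connected components or at most three items, and every other distribution of component sizes is intractable.

These results have a consequence outside data mining. Y.~Cao \cite[Corollary~1.5]{Cao} states that the maximal connected induced subgraphs in any class defined by finitely many forbidden induced subgraphs can be listed in incremental polynomial time. We show that, unless $\mathrm P=\mathrm{NP}$, this fails for one forbidden graph on 13 vertices, and we prove it when the forbidden graphs have at most two components. Our algorithm uses Cao's recursion on restricted instances, which extends \cite{LLR,CKS}. The new ingredient is Lemma~\ref{seeds}, which supplies the starting solutions that this recursion needs.

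The article is organized as follows. Section~\ref{languages} defines the problems and states the two main theorems. Section~\ref{hard} proves the lower bounds. Section~\ref{maxclosed} reduces closed patterns to maximal patterns, and Section~\ref{algo} gives the algorithms for forbidden sets and for generators. Section~\ref{other} treats directed and multiplex graphs, constraints on both spaces and hereditary graph classes. We discuss the results in Section~\ref{discussion} before concluding. Two proofs are deferred to Appendix~\ref{proofs}.

\section{Closed patterns under constraints}\label{languages}

\subsection{Connected languages}

All sets are finite. We write $X+v$ and $X-v$ for $X\cup\{v\}$ and $X\setminus\{v\}$. A vertex set is \emph{connected} if it is nonempty and induces a connected subgraph. A Boolean relation of arity $r$ is viewed as a family of subsets of $\{1,\dots,r\}$. Throughout, $\Gamma$ is a fixed finite set of nonempty relations.

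\begin{defi}
Let $G$ be a graph on a set $S$ of items. Let $\varphi$ be a conjunction of constraints $R(x_1,\dots,x_r)$, where $R\in\Gamma$ and the $x_i$ are items, not necessarily distinct. A set $X\subseteq S$ is a \emph{model} of $\varphi$ if $\{i\mid x_i\in X\}\in R$ for each of these constraints. The family $F$ of connected models is called a \emph{connected $\Gamma$-language}, and its elements are called \emph{patterns}.
\end{defi}

\begin{defi}
$\Gamma$ is \emph{union-closed} if each of its relations is closed under the union of two members, and \emph{negative} if each is closed under taking subsets. It is \emph{$k$-negative} if it is negative and the minimal non-members of its relations have at most $k$ elements.
\end{defi}

Recall that $F$ is a \emph{subconfluence} of $2^S$ if $X\cup Y\in F$ whenever $X,Y\in F$ include a common element of $F$ \cite{Soldano}.

\begin{prop}\label{confl}
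If $\Gamma$ is union-closed, every connected $\Gamma$-language is a subconfluence. The converse holds if $\emptyset$ belongs to every relation of $\Gamma$.
\end{prop}
\begin{myproof}
The union of two connected sets that meet is connected, which gives the first claim. For the converse let $a,b\in R$. Apply $R$ to distinct items, add an unconstrained item $u$, and let $G$ be complete. The patterns $a+u$ and $b+u$ include the pattern $\{u\}$, so $a\cup b\in R$.
\end{myproof}

\subsection{Listing problems}

A dataset is a set $O$ of objects with descriptions $d(o)\subseteq S$. As usual,
$$\ext(X)=\{o\in O\mid X\subseteq d(o)\},\qquad \Int(e)=\bigcap_{o\in e}d(o).$$
A pattern is \emph{support-closed} if no strictly larger pattern has the same support set $\ext(X)$, and it is a \emph{generator} if no strictly smaller pattern has. It is \emph{frequent} if $|\ext(X)|\geq s$, where $s\geq1$ is part of the input. Given a language and a dataset, we consider three problems:
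\begin{itemize}
\item \Closed: list the support-closed patterns with a nonempty support set;
\item \Freq: list the frequent support-closed patterns;
\item \Gen: list the frequent generators.
\end{itemize}

We call a listing problem \emph{tractable} if it can be solved in incremental polynomial time: for every $j$, the algorithm has output $j$ distinct solutions, or has output all of them and halted, after a time polynomial in $j$ and in the input size. We call it \emph{intractable} if an algorithm whose total time is polynomial in the input and output sizes would imply $\mathrm P=\mathrm{NP}$.

\subsection{Two dichotomies}

The \emph{word graph} on a sequence of items joins two items whose positions differ by at most three. Its connected sets are the 3-bounded gaps patterns of \cite{Soldano}.

\begin{theo}\label{main}
For connected $\Gamma$-languages:
\begin{enumerate}
\item \Closed\ is tractable if $\Gamma$ is union-closed or 3-negative;
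\item \Freq\ is tractable if $\Gamma$ is 3-negative;
\item \Gen\ is tractable if $\Gamma$ is 1-negative.
\end{enumerate}
In all other cases these problems are intractable, even on word graphs.
\end{theo}

\begin{example}
Being a confluence is neither necessary nor sufficient for tractability.
\begin{itemize}
\item Let $G$ be the path $b,a,c$ and forbid the pair $bc$. Then $F=\{a,b,c,ab,ac\}$. With the single object $abc$, the pattern $a$ lies below two support-closed patterns, so there is no support closure operator. The constraint is nevertheless 2-negative.
\item Let $\Gamma$ consist of the relation $x\neq y$. Two comparable models agree on all constrained items, so every connected $\Gamma$-language is a subconfluence. Still \Closed\ is intractable.
\end{itemize}
\end{example}

In Theorem~\ref{main} a constraint may bear on items located anywhere in $G$. The second theorem takes their location into account. Given a list of nonempty \emph{forbidden sets}, we call a set \emph{free} if it includes none of them, and we take as patterns the connected free sets.

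\begin{defi}
The \emph{shape} of a set of items is the multiset of the sizes of its connected components in $G$. A shape is \emph{simple} if it has at most two parts or is $(1,1,1)$.
\end{defi}

\begin{theo}\label{shapes}
Fix a finite set $\Sigma$ of shapes and consider the languages whose forbidden sets have their shapes in $\Sigma$. If all shapes in $\Sigma$ are simple, then \Closed\ and \Freq\ are tractable. Otherwise both are intractable, even with one object.
\end{theo}

\section{Intractable languages}\label{hard}

All our lower bounds use the following standard argument \cite{LLR}. We map each instance of an NP-complete problem to an instance of the listing problem, in which some easily recognized solutions are called \emph{witnesses}. A positive instance yields a witness. A negative instance yields no witness and only polynomially many solutions. An output-polynomial algorithm, run with a polynomial clock, then decides the NP-complete problem: the instance is positive if and only if the algorithm outputs a witness or runs out of time.

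\subsection{What a relation can express}

We use an item $z$ that belongs to no object, and hence to no pattern with a nonempty support set.

\begin{lemme}\label{express}
On sets that avoid $z$, the following holds.
\begin{enumerate}
\item If $\Gamma$ is not union-closed, some constraint $C(x,y,w)$ is true at $(1,0,1)$ and $(0,1,1)$ and false at $(1,1,1)$.
\item If $\Gamma$ is not negative, one constraint expresses $x=1$ or two constraints express $x=y$.
\item If $\Gamma$ is negative but not $k$-negative, one constraint expresses $\neg(x_1\wedge\dots\wedge x_{k+1})$.
\end{enumerate}
\end{lemme}
\begin{myproof}
In each case $z$ is placed on all coordinates that are not mentioned.
\begin{enumerate}
\item Take $a,b\in R$ with $a\cup b\notin R$. Place $x$ on $a\setminus b$, $y$ on $b\setminus a$ and $w$ on $a\cap b$.
\item Take $b\subset a$ with $a\in R$ and $b\notin R$. If $\emptyset\notin R$, placing $x$ on $a$ expresses $x=1$. Otherwise place $x$ on $b$ and $y$ on $a\setminus b$. This constraint is true at $(0,0)$ and $(1,1)$ and false at $(1,0)$. Add the same constraint with $x$ and $y$ exchanged.
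\item Take a minimal non-member with more than $k$ elements and distribute $x_1,\dots,x_{k+1}$ over it, using each at least once.
\end{enumerate}
\end{myproof}

A \emph{track} of length $m$ is a sequence $t_0B_1t_1B_2\dots B_mt_m$ in which each $t_j$ is an item, called a \emph{post}, and each $B_j$ is a \emph{block} of three items. The \emph{sparse graph} of the track only joins each item of $B_j$ to $t_{j-1}$ and $t_j$. In the sparse graph, as in the word graph, a connected set containing $t_0$ and $t_m$ meets every block, and a part of the track that contains all posts and meets every block is connected.

Given a 3-CNF formula $\psi$ with $m$ clauses, we label the items of $B_j$ with the literals of the $j$th clause. Two items are \emph{opposite} if their literals are. So $\psi$ is satisfiable if and only if some set meets all blocks and contains no opposite pair. This is the classical encoding by paths with forbidden pairs \cite{GMO}.

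\subsection{Negative constraints}

\begin{prop}\label{hardneg}
Let $\Gamma$ be negative. On word graphs, \Closed\ is intractable with one object if $\Gamma$ is not 3-negative, and \Gen\ is intractable if $\Gamma$ is not 1-negative.
\end{prop}
\begin{myproof}
Take the word graph on the track $V$ of $\psi$ followed by $z$. The witnesses are the solutions containing $t_0$ and $t_m$. The constraints below are available by Lemma~\ref{express}.3, and in both constructions some pattern inside $V$ contains $t_0$ and $t_m$ if and only if $\psi$ is satisfiable.

For \Closed, forbid $\{t_0,t_m,b,b'\}$ for all opposite $b,b'$ and take one object described by $V$. The solutions are the maximal patterns inside $V$. If $\psi$ is satisfiable, one of them is a witness. Otherwise they are $V-t_0$ and $V-t_m$.

For \Gen, forbid the opposite pairs, take three objects described by $V$, $V-t_0$ and $V-t_m$, and let $s=1$. The support set of $X\subseteq V$ determines $X\cap\{t_0,t_m\}$ and is determined by it. If $\psi$ is satisfiable, some generator is therefore a witness. Otherwise all frequent generators are single items.
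\end{myproof}

\begin{prop}[See proof \ref{proofs}]\label{hardshape}
Let $\sigma$ be a shape that is not simple. Then \Closed\ is intractable with one object and with all forbidden sets of shape $\sigma$.
\end{prop}

\subsection{Constraints that are not negative}

\begin{defi}
A \emph{selector} of length $m$ is a language with distinguished items $z,w$ and disjoint blocks $B_1,\dots,B_m$ of three other items, with the following two properties. Call a pattern \emph{large} if it avoids $z$ and has at least two items.
\begin{itemize}
\item Every large pattern contains $w$ and meets every block.
\item Every part of $\bigcup_jB_j$ that meets every block is the trace on $\bigcup_jB_j$ of a large pattern.
\end{itemize}
\end{defi}

\begin{lemme}\label{force}
If $\Gamma$ is not negative, we can build in time polynomial in $m$ a connected $\Gamma$-language on a word graph which is a selector of length $m$ and in which all patterns avoiding $z$ are large.
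\end{lemme}
\begin{myproof}
The sequence consists of a track, three additional posts, a copy of the track, and $z$. Let $w=t_0$ and apply Lemma~\ref{express}.2. If $x=1$ is expressible, we impose it on all posts. Otherwise we make all posts equal, and each block item equal to its copy. A pattern avoiding $z$ that contains a block item then has items on both sides of the three middle posts, so it contains one of them.

In both cases every pattern avoiding $z$ contains all posts, and therefore meets all blocks. Conversely, if a set $L$ of block items meets every block of the first track, then $L$, its copy and the posts form a pattern.
\end{myproof}

\begin{prop}\label{hardsel}
Consider a class of languages that is closed under adding constraints from $\Gamma$ and in which selectors can be built in polynomial time. Then \Freq\ and \Gen\ are intractable. If $\Gamma$ is not union-closed, \Closed\ is intractable with one object.
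\end{prop}
\begin{myproof}
The witnesses are the large solutions. There are at most $|S|$ other solutions.

For the first claim we reduce from vertex cover, in the manner of the hardness proofs for paths with few colours \cite{BLWZ}. Take a graph with $m$ edges, vertex set $\Omega$ and no vertex cover of size one, and an integer $\kappa<|\Omega|$. Label the items of $B_j$ with the ends of the $j$th edge, using both. For each $u\in\Omega$ create an object having all items except $z$ and those labelled $u$. Let $s=|\Omega|-\kappa$. A pattern avoiding $z$ is frequent if and only if it uses at most $\kappa$ labels. So a large frequent pattern exists if and only if there is a vertex cover of size at most $\kappa$. Such a pattern uses at least two labels, so all patterns with the same support set are large. Among them are a support-closed pattern and a generator.

For the second claim, label the blocks with $\psi$ and take one object described by $S-z$. Add the constraint $C(b,b',w)$ of Lemma~\ref{express}.1 for all opposite $b,b'$. A large pattern contains $w$, hence no opposite pair, so its existence implies that $\psi$ is satisfiable. Conversely, under a satisfying assignment, the items with a true literal meet every block and contain exactly one item of each opposite pair. The large pattern of the selector with this trace satisfies the new constraints.
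\end{myproof}

This proves all lower bounds of Theorem~\ref{main}. Proposition~\ref{hardneg} applies when $\Gamma$ is negative, since \Closed\ is \Freq\ with $s=1$. Lemma~\ref{force} and Proposition~\ref{hardsel} apply when it is not.

\section{From maximal patterns to closed patterns}\label{maxclosed}

We need a way to list closed patterns that does not rely on a closure operator. We state it symmetrically, so that it also covers constraints on the objects. For a family $F$, let $\Max_F(Y)$ be the set of maximal elements among the members of $F$ included in $Y$. We call $F$ \emph{accessible} if every $X\in F$ with at least two items has an item $v$ such that $X-v\in F$.

\begin{defi}
Let $E\subseteq2^O$ and $F\subseteq2^S$ be families of nonempty sets. A \emph{concept} is a pair $(e,X)\in E\times F$ with $e\subseteq\ext(X)$ which is maximal among such pairs for componentwise inclusion.
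\end{defi}

When $E=\{e\mid |e|\geq s\}$, the concepts are the pairs $(\ext(X),X)$ with $X$ frequent and support-closed.

\begin{prop}\label{concepts}
Listing the concepts is tractable under the following conditions.
\begin{enumerate}
\item[(A)] $F$ is accessible, and listing $\Max_F(Y)$ for a given $Y$ is tractable.
\item[(B)] Listing $\Max_E(Q)$ for a given $Q$ is tractable. A member of $E$ included in $Q$ can be extended to an element of $\Max_E(Q)$ in polynomial time. If $Q$ is included in a member of $E$, then $|\Max_E(Q)|\leq|O|$.
\end{enumerate}
\end{prop}
\begin{myproof}
To \emph{expand} $e\in E$, we list $\Max_F(\Int(e))$. For each $X$ obtained, we extend $e$ to some $\hat e\in\Max_E(\ext(X))$ and record $(\hat e,X)$. This pair is a concept. Indeed a pair $(e',X')$ above it satisfies $X'\subseteq\Int(e)$, so $X'=X$, and then $e'=\hat e$.

We first expand every $e\in\Max_E(\ext(\{x\}))$, for each item $x$ with $\{x\}\in F$. Then, for each recorded $(e,X)$ and each item $x$, we expand all elements of $\Max_E(e\cap\ext(\{x\}))$. A concept is output when it is first recorded.

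Let $(e^*,X^*)$ be a concept. By accessibility we can order $X^*$ as $x_1,\dots,x_r$ so that each $X_i=\{x_1,\dots,x_i\}$ is in $F$. We show that some recorded concept lies above $(e^*,X_i)$. It is enough that some $e'$ with $e^*\subseteq e'\subseteq\ext(X_i)$ is expanded. For $i=1$ this happens in the first phase. If a recorded $(e,X)$ lies above $(e^*,X_i)$, then
$$e^*\subseteq e\cap\ext(\{x_{i+1}\})\subseteq\ext(X_{i+1}),$$
so it happens for $i+1$. For $i=r$, maximality shows that $(e^*,X^*)$ is recorded.

Consider the computation while fewer than $j$ concepts are recorded. One expansion records pairwise distinct concepts, so it runs for a time polynomial in $j$ and the input size. In the first phase, the expansion of $e\in\Max_E(\ext(\{x\}))$ meets some $X$ containing $x$, and for this $X$ we have $\hat e=e$. So at most $j$ expansions are started for each $x$. In the second phase at most $j|S||O|$ are started.
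\end{myproof}

\begin{lemme}\label{unionclosed}
Let $\Gamma$ be union-closed and $F$ be a connected $\Gamma$-language. The elements of $\Max_F(Y)$ are pairwise disjoint and can be computed in polynomial time.
\end{lemme}
\begin{myproof}
We first compute the greatest model inside $Y$, if there is one. For a constraint that $Y$ violates, consider the parts of its scope that are inside $Y$ and satisfy it. If there is none, $Y$ includes no model. Otherwise their union satisfies the constraint, and we delete from $Y$ the other items of the scope. This loses no model, and we repeat it until $Y$ is a model.

If no nonempty model remains, we stop. If the greatest model is connected, we output it. Otherwise we recurse on each of its components. The branches are disjoint, so there are $O(|Y|)$ calls. The outputs are disjoint patterns, and every pattern inside $Y$ is included in one of them.
\end{myproof}

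Such a language satisfies (B), and the family of all nonempty sets of objects satisfies (A). Exchanging objects and items in Proposition~\ref{concepts} shows that \Closed\ is tractable for union-closed $\Gamma$. This case is essentially known, since Lemma~\ref{unionclosed} provides the oracles required in \cite{HN}.

\section{Algorithmics}\label{algo}

\subsection{Forbidden sets of simple shape}

In this section $k$ is a constant, every forbidden set has at most $k$ items and a simple shape, and $F$ is the family of connected free sets. A pattern $X\subseteq Y$ is extended to an element $\mathit{grow}_Y(X)$ of $\Max_F(Y)$ by adding neighbours one at a time as long as the set stays free. The result is maximal, because a larger pattern would contain a neighbour that can be added.

\begin{defi}
A pair $(Y,T)$ with $T\subseteq Y\subseteq S$ is \emph{admissible} if every forbidden set included in $Y$ includes $T$. We write $M(Y,T)$ for the set of elements of $\Max_F(Y)$ that include $T$.
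\end{defi}

The pair $(Y,\emptyset)$ is admissible and $M(Y,\emptyset)=\Max_F(Y)$. Admissible pairs correspond to the restricted instances of \cite{Cao}. To reach a target $X\in M(Y,T)$ one item at a time, we must start from a pattern that already links the items of $T$ in a way that $X$ also does. There may be exponentially many such links, and in Proposition~\ref{hardneg} it is NP-complete to decide whether there is one. For simple shapes, polynomially many patterns cover all minimal links.

\begin{lemme}\label{seeds}
Let $(Y,T)$ be admissible, with $T$ free and $|T|<k$. We can compute in polynomial time a set of patterns between $T$ and $Y$, called \emph{seeds}, such that every pattern $X$ with $T\subseteq X\subseteq Y$ has a connected subset $K\supseteq T$ which is included in a seed.
\end{lemme}
\begin{myproof}
Let $Y'$ be $Y$ without the items $u$ such that $T+u$ is forbidden. For $A\subseteq B\subseteq Y'$, let $Y_{A,B}$ be $Y'$ without the items that lie outside $B$ and have a neighbour in $A$. The seeds are
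\begin{itemize}
\item the patterns between $T$ and $Y$ that have at most $k$ items, and
\item the components of the sets $Y_{A,B}$ with $|B|\leq k^3$ that are free and include $T$.
\end{itemize}

Given $X$, let $K$ be a minimal connected set with $T\subseteq K\subseteq X$. If $|K|\leq k$, then $K$ is a seed. So assume $|K|>k$, which implies $|T|\geq2$. Measuring distances in the subgraph induced by $K$, let $A$ and $B$ be the sets of items of $K$ at distance at most $k-2$ and at most $k-1$ from $T$.

Fix $t\in T$ and take a shortest path in $K$ from $t$ to each item of $T$. By minimality these paths cover $K$. So at most $|T|$ items of $K$ lie at any given distance from $t$, and $|B|\leq k|T|^2\leq k^3$. Since $K$ is free and includes $T$, we have $K\subseteq Y'$. An item of $K$ with a neighbour in $A$ lies in $B$, so $K\subseteq Y_{A,B}$. It remains to prove that $Y_{A,B}$ is free, for then its component including $K$ is a seed.

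We claim that a connected set $P\subseteq Y_{A,B}$ that meets $T$ and has at most $k$ items is included in $K$. Consider a path $v_0,\dots,v_i$ in $P$ with $v_0\in T$, so that $i\leq k-1$. If $i\geq1$, then by induction $v_{i-1}$ is in $K$ at distance at most $i-1$ from $T$, so it is in $A$. Its neighbour $v_i$ was not deleted, so $v_i$ is in $B$, at distance at most $i$ from $T$. This proves the claim.

Suppose that $h\subseteq Y_{A,B}$ is forbidden. By admissibility $h\supseteq T$. It is not $T$, which is free, and it is not of the form $T+u$. So $|h|\geq4$, and $h$ has at most two components because its shape is simple. If every component meets $T$, the claim gives $h\subseteq K$, although $K$ is free. Otherwise one component $P$ includes $T$. The claim gives $P\subseteq K$, so $P=K$ by minimality, although $|K|>k$. Both cases are impossible.
\end{myproof}

In Algorithm~1, to \emph{record} a pattern means to store it in the current call and pass it at once to the caller, unless it is already stored. A recursive call is suspended while each of its outputs is processed.

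\begin{tabbing}
xxx\=xxx\=xxx\=xxx\=\kill
{\bf Algorithm 1:} $\mathit{list}(Y,T)$\\
{\bf Requires:} an admissible pair $(Y,T)$\\
{\bf Ensures:} outputs each element of $M(Y,T)$ once\\
1:\> {\bf if} $T$ is not free {\bf then} stop\\
2:\> {\bf if} $Y$ is free {\bf then} record its components that include $T$ and stop\\
3:\> {\bf for all} seeds $D$ of $(Y,T)$ {\bf do} record $\mathit{grow}_Y(D)$\\
4:\> {\bf for all} recorded $Z$, new ones included, and all $v\in Y\setminus Z$ {\bf do}\\
5:\>\> {\bf for all} outputs $Z'$ of $\mathit{list}(Z+v,T+v)$ {\bf do} record $\mathit{grow}_Y(Z')$
\end{tabbing}

\begin{prop}\label{listmax}
Algorithm 1 lists $M(Y,T)$ in incremental polynomial time.
\end{prop}
\begin{myproof}
If line~3 is reached, $T$ is a proper subset of a forbidden set. So $|T|<k$, Lemma~\ref{seeds} applies, and the recursion has depth at most $k$. The pair in line~5 is admissible: a forbidden subset of $Z+v$ includes $T$, and it contains $v$ because $Z$ is free. Every recorded set is in $M(Y,T)$.

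We prove completeness by downward induction on $|T|$, lines 1 and 2 being clear. Let $X\in M(Y,T)$ and take $K$ as in Lemma~\ref{seeds}. There are connected sets $K=X_0\subset X_1\subset\dots\subset X_r=X$, each obtained from the previous one by adding one item. Line~3 records a superset of $X_0$. Suppose that a recorded $Z$ includes $X_i$, and let $X_{i+1}=X_i+v$. If $v\in Z$, then $Z$ includes $X_{i+1}$. Otherwise $X_{i+1}$ is a pattern between $T+v$ and $Z+v$. It is included in some $Z'\in M(Z+v,T+v)$, so line~5 records a superset of it. In the end a recorded pattern includes $X$, and equals $X$ by maximality.

For the running time, note that $\mathit{grow}_Y$ is injective on $M(Z+v,T+v)$. Indeed if $Z'$ and $Z''$ have the same image, their union is free, and it is connected since both contain $v$. It is then a pattern inside $Z+v$, so $Z'=Z''$. Let $\tau_i(j)$ bound the time that a call with $|T|=i$ needs to record $j$ patterns or halt, and let $n=|S|$. While fewer than $j$ patterns are recorded, at most $jn$ recursive calls are started, and by injectivity none is run beyond its $j$th output. Hence
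$$\tau_i(j)\leq jn\,\tau_{i+1}(j)+(jn)^{O(1)},$$
where the exponent depends on $k$ only. Since $\tau_k$ is polynomial, so is every $\tau_i$.
\end{myproof}

The family $F$ is accessible, as we may remove a leaf of a spanning tree. So it satisfies (A). It also satisfies (B), because a subset $Q$ of a pattern is free and $\Max_F(Q)$ is then the set of its components. The family $\{e\mid|e|\geq s\}$ clearly satisfies (B), so Proposition~\ref{concepts} shows that \Freq\ is tractable. With Proposition~\ref{hardshape}, this proves Theorem~\ref{shapes}. A set of at most three items has a simple shape, so the 3-negative cases of Theorem~\ref{main} follow.

\subsection{Generators and implications}

The min-max basis of a confluence consists of the implications from a generator to a different support-closed pattern with the same support set \cite{Pasquier,Soldano}. For itemsets, generators are easily listed because their subsets are generators. This fails for connected patterns: a long path may be a generator only because of its two ends.

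If $\Gamma$ is 1-negative, deleting the forbidden items leaves the language of all connected sets of a graph. The following result therefore completes the proof of Theorem~\ref{main}.

\begin{prop}\label{gens}
\Gen\ is tractable for the language of all connected sets of a graph.
\end{prop}
\begin{myproof}
Call an item $v$ of a connected set $X$ \emph{removable} if $X-v$ is connected, and \emph{essential} if some description includes $X-v$ but not $v$. An essential item stays essential in every subset that contains it. Every proper connected subset of $X$ can be enlarged one neighbour at a time, so it lies in $X-v$ for some removable $v$. This has two consequences. First, $X$ is a generator if and only if all its removable items are essential. Second, no proper connected subset of $X$ contains all removable items.

The algorithm records the frequent single items. Then it processes each ordered pair $X',X''$ of recorded generators, with support sets $e'$ and $e''$, as follows.
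\begin{enumerate}
\item It records $X'\cup X''$ if this is a frequent generator.
\item If $|e'\cap e''|\geq s$, then for all $u\in\Int(e'')\setminus\Int(e')$ and $v\in\Int(e')\setminus\Int(e'')$ it records every induced path from $u$ to $v$ whose inner items lie in $\Int(e')\cap\Int(e'')$.
\end{enumerate}
A path $P$ recorded by rule~2 is frequent since $\ext(P)\supseteq e'\cap e''$. Its removable items are $u$ and $v$. The item $u$ is essential because $P-u\subseteq\Int(e')$ and $u\notin\Int(e')$, and likewise for $v$. So only frequent generators are recorded. The induced paths between two vertices can be listed with polynomial delay \cite{US}. While fewer than $j$ generators are recorded, at most $j^2|S|^2$ such listings are started and none goes beyond its $j$th output. The time bound follows.

We show by induction on $|X|$ that every frequent generator $X$ is recorded. Let $|X|\geq2$, let $U$ be its set of removable items, and choose distinct $u,v\in U$. Let $P$ be a shortest path in $X$ from $u$ to $v$.

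If $|U|=2$, then $X=P$. Choose generators $X'\subseteq X-u$ and $X''\subseteq X-v$ with the same support sets as $X-u$ and $X-v$. They are recorded by induction, and $e'\cap e''=\ext(X)$. Since $u$ and $v$ are essential, rule~2 records $X$.

If $|U|\geq3$, let $X'$ be a minimal connected set with $U-u\subseteq X'\subseteq X-u$. The removable items of $X'$ and of $P$ lie in $U$, so both sets are frequent generators. Both are smaller than $X$, the path $P$ because it has only two removable items. Their union is connected and includes $U$, so it is $X$, and rule~1 records it.
\end{myproof}

In this language every support-closed pattern is the closure of a generator. So the frequent part of the min-max basis is obtained in time polynomial in the input size and the number of frequent generators.

\section{Other connected languages}\label{other}

\subsection{Directed graphs and multiplex networks}

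We may require a pattern to be strongly connected in a directed graph, or connected in each of several graphs on $S$, the \emph{layers} of a multiplex network. The 3-negative case then disappears.

\begin{theo}\label{directed}
For strongly connected $\Gamma$-languages, and for multiplex $\Gamma$-languages, \Closed\ is tractable if $\Gamma$ is union-closed and intractable otherwise. \Freq\ and \Gen\ are intractable for every $\Gamma$. Two layers suffice for the lower bounds.
\end{theo}
\begin{myproof}
Lemma~\ref{unionclosed} holds with the same proof if we split a model into its strong components, or into its components in a layer where it is not connected. This gives the tractable case. For the others, Proposition~\ref{hardsel} shows that it is enough to build selectors without any constraint. The item $z$ is isolated in both constructions.

In the directed case, orient the sparse graph of a track from $t_0$ to $t_m$, add an arc from $t_m$ to $t_0$, and let $w=t_0$. Every directed cycle visits all posts and all blocks.

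In the multiplex case, the first layer is the sparse graph with a new item $w$ joined to $t_0$. The second layer joins $w$ to every item of the track except $t_0$, and joins $t_0$ to $t_m$. A large pattern without $w$ could only be $\{t_0,t_m\}$, which is not connected in the first layer. So it contains $w$, then $t_0$ by the first layer, then $t_m$ by the second, and it meets all blocks.

In both cases $w$, the posts and any set of block items meeting all blocks form a pattern.
\end{myproof}

Proposition~\ref{confl} and its proof carry over to these languages. So if $\mathrm P\neq\mathrm{NP}$ and $\emptyset$ belongs to all relations of $\Gamma$, then \Closed\ is tractable for them exactly when they are all subconfluences.

\subsection{Constraints on both spaces}

We now take a graph on the items and a graph on the objects, with constraints from $\Gamma$ on the former and from a second fixed set $\Delta$ of nonempty relations on the latter.

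\begin{theo}\label{both}
Listing the concepts of a connected $\Delta$-language $E\subseteq2^O$ and a connected $\Gamma$-language $F\subseteq2^S$ is tractable if one of $\Gamma,\Delta$ is 3-negative and the other is 3-negative or union-closed. It is intractable otherwise.
\end{theo}
\begin{myproof}
The problem is symmetric in objects and items. A 3-negative language satisfies (A) and (B), and a union-closed one satisfies (B). So Proposition~\ref{concepts} gives the tractable cases.

If one of the two sets, say $\Gamma$, is neither 3-negative nor union-closed, we use the lower bound for \Closed, which has a single unconstrained object. In the remaining case both are union-closed and neither is 3-negative. A nonempty relation closed under unions and subsets is the powerset of its greatest member, so it is 1-negative. Hence neither $\Gamma$ nor $\Delta$ is negative, and Lemma~\ref{force} gives a selector on each side.

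Label the item blocks with the clauses of $\psi$. Take one object block for each variable and label it with the two values of this variable, using both. An object has an item unless one of the two is the element $z$ of its selector, or the value of the object falsifies the literal of the item. The two sides of a concept are nonempty, so they avoid the elements $z$. They then select a value for each variable and a literal in each clause, and no selected value falsifies a selected literal. Conversely, a satisfying assignment gives a pair $(e,X)\in E\times F$ with $e\subseteq\ext(X)$. So a concept exists if and only if $\psi$ is satisfiable.
\end{myproof}

\subsection{Hereditary graph classes}

A graph is \emph{$\mathcal H$-free} if it has no induced subgraph isomorphic to a member of $\mathcal H$.

\begin{theo}[See proof \ref{proofs}]\label{hereditary}
Let $\mathcal H$ be a fixed finite set of nonempty graphs, and consider the problem of listing the maximal connected induced $\mathcal H$-free subgraphs of a graph.
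\begin{enumerate}
\item It is tractable if every graph in $\mathcal H$ has at most two components or at most three vertices.
\item It is intractable for $\mathcal H=\{3K_3+K_{1,3}\}$, the disjoint union of three triangles and a claw.
\end{enumerate}
\end{theo}

Unless $\mathrm P=\mathrm{NP}$, the second part refutes the connected variant of Corollary~1.5 in \cite{Cao}, and therefore that of Theorem~1.4, from which it is derived there. The variants without connectivity are not affected.

\section{Discussion}\label{discussion}

We have compared two properties of a pattern language: the existence of a support closure operator and the existence of an efficient listing algorithm. Under $\mathrm P\neq\mathrm{NP}$ the comparison gives three conclusions.
\begin{itemize}
\item Composing connectivity with union-closed constraints, as proposed in \cite{Soldano}, is one of only two tractable ways to constrain connected patterns. It is the only one in directed and multiplex networks.
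\item Strong accessibility cannot simply be dropped from frequent closed pattern mining. Every union-closed $\Gamma$ that does more than exclude single items makes \Freq\ intractable, although the closure operator exists and is easy to compute.
\item A closure operator is not needed. Forbidden triples, and forbidden motifs of bounded size with at most two components, can be combined with connectivity and a frequency threshold.
\end{itemize}

These are worst-case statements about languages in which constraints may be placed freely. A particular graph, or a particular placement of the constraints, can be easier. The exponent of Algorithm~1 grows with $k$, and our algorithms store the solutions they have found.

\section{Conclusion}

The classification is complete for finite sets of Boolean relations and output-polynomial time. We do not know whether the 3-negative case, or the listing of connected generators, admits polynomial delay. Theorem~\ref{hereditary} leaves open the unlabelled forbidden graphs with exactly three components and more than three vertices, since the lower bound of Theorem~\ref{shapes} needs to name the forbidden sets. Finally, confluences are defined inside any finite lattice, and it would be natural to extend Theorem~\ref{main} from powersets to products of lattices, such as interval patterns.

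\appendix
\renewcommand*{\thesection}{\Alph{section}}
\section{Proofs}\label{proofs}

\begin{myproof}{\bf Proposition \ref{hardshape}}

Let the parts of $\sigma$ be $\sigma_1\leq\dots\leq\sigma_p$, with sum $k$. Start from the sparse graph of the track of $\psi$. Since $\sigma$ is not simple, there are two cases.
\begin{itemize}
\item If $\sigma_p\geq2$, then $p\geq3$. Let $q=p-1$, and join every two opposite items by a new edge.
\item If $\sigma_p=1$, then $p\geq4$. Let $q=p-2$.
\end{itemize}
Attach $q\geq2$ pendant paths of $2k$ new items each, the first at $t_0$ and the others at $t_m$. Call the resulting graph $G$. Let $Z_i$ consist of the last $\sigma_i$ items of the $i$th path, and let $Z=Z_1\cup\dots\cup Z_q$.

We forbid the sets $Z\cup P$, where $P$ is any connected set of $\sigma_p$ items containing an opposite pair in the first case, and any opposite pair in the second. There are polynomially many such sets. A set $P$ reaches fewer than $k$ items into a pendant path, whereas $Z_i$ begins after the $k$th item. So every forbidden set has shape $\sigma$. We take one object having all items, so that the solutions are the maximal patterns. The witnesses are those including $Z$.

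A pattern $X\supseteq Z$ contains $t_0$ and $t_m$ and has more than $k$ items. It contains no opposite pair, since in the first case such a pair extends to a connected subset of $X$ with $\sigma_p$ items. So $X$ induces no new edge and meets every block, and $\psi$ is satisfiable. Conversely, under a satisfying assignment, the posts, the pendant paths and the items with a true literal form a pattern including $Z$.

Finally, suppose that a maximal pattern misses some $v\in Z$. Since $S-v$ is free, this pattern is a component of $G-v$. So only polynomially many solutions are not witnesses.
\end{myproof}

\begin{myproof}{\bf Theorem \ref{hereditary}}

For the first part, apply Proposition~\ref{listmax} to $(S,\emptyset)$, the forbidden sets being the polynomially many vertex sets that induce a member of $\mathcal H$.

For the second part, let $H=3K_3+K_{1,3}$ and let $\psi$ have $n$ variables. We first build a graph $G_0$, adapting the construction of D.~Bienstock \cite{Bienstock}. It consists of the sparse graph of the track of $\psi$ and of new vertices $a_1,a_2,a_3$, $p_0,\dots,p_n$, $q_0,\dots,q_n$, and $x_i^\alpha,y_i^\alpha$ for $1\leq i\leq n$ and $\alpha\in\{0,1\}$. The new edges are:
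\begin{itemize}
\item $a_1p_n$, $a_2p_0$, $a_2q_0$, $q_nt_0$ and $t_ma_3$;
\item those joining $x_i^\alpha$ to $p_{i-1}$, $p_i$ and $y_i^{1-\alpha}$, and $y_i^\alpha$ to $q_{i-1}$ and $q_i$;
\item those joining a block item to $x_i^\alpha$ and $y_i^\alpha$, when giving the value $\alpha$ to the $i$th variable falsifies its literal.
\end{itemize}
The neighbours of each vertex are pairwise nonadjacent, so $G_0$ has no triangle.

We claim that $G_0$ has an induced path from $a_1$ to $a_3$ through $a_2$ if and only if $\psi$ is satisfiable. Given a satisfying assignment $(\alpha_i)$, take all $a_i$, $p_i$, $q_i$ and $t_j$, the vertices $x_i^{\alpha_i}$ and $y_i^{\alpha_i}$, and one item with a true literal in each block. They induce such a path.

Conversely, let $P$ be such a path. Its vertices induce no cycle, and it contains the segment $p_0a_2q_0$. Suppose that for some $1\leq i\leq n$ it contains a segment
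$$p_{i-1}\;x_{i-1}^{\alpha_{i-1}}\cdots x_1^{\alpha_1}\;p_0\;a_2\;q_0\;y_1^{\alpha_1}\cdots y_{i-1}^{\alpha_{i-1}}\;q_{i-1}.$$
For $1\leq l<i$, the vertices $x_l^{1-\alpha_l}$ and $y_l^{1-\alpha_l}$ would close a cycle with this segment, so they are not on $P$. Hence $P$ continues with some $x_i^\alpha$ and some $y_i^\beta$. These are not adjacent, so $\alpha=\beta$, and we call this value $\alpha_i$. Apart from $p_{i-1}$ and $p_i$, every neighbour of $x_i^{\alpha_i}$ is adjacent to $q_{i-1}$ or to $y_i^{\alpha_i}$ and would close a cycle. So $P$ continues with $p_i$, and symmetrically with $q_i$.

By induction $P$ contains such a segment from $p_n$ to $q_n$, which defines an assignment. It contains no other vertex $x_i^\alpha$ or $y_i^\alpha$ and no item with a false literal, since each would close a cycle. To reach $a_3$, the path must therefore follow the track from $t_0$ to $t_m$ through items with true literals. This proves the claim.

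Now obtain $G$ from $G_0$ by adding, for $i=1,2,3$, a triangle $T_i$ and a vertex $c_i$ joined to $a_i$ and to one vertex of $T_i$. These are the only triangles of $G$. Let $Z=T_1\cup T_2\cup T_3$, and let the witnesses be the solutions including $Z$. The vertices that are neither in $Z$ nor adjacent to it are those of $G_0$. So the induced copies of $H$ in $G$ are exactly the unions of $Z$ with an induced claw of $G_0$.

Let $X\supseteq Z$ be connected and $H$-free. Its trace on $G_0$ is connected, contains $a_1,a_2,a_3$ and induces no claw. Since $G_0$ has no triangle, this trace has maximum degree at most two. The vertices $a_1$ and $a_3$ have degree one in $G_0$, so the trace is an induced path from $a_1$ to $a_3$ through $a_2$. Conversely, such a path together with $Z$ and $c_1,c_2,c_3$ is connected and $H$-free. So a witness exists if and only if $\psi$ is satisfiable.

For $v\in Z$ the graph $G-v$ has only two triangles and is $H$-free. A solution missing $v$ is therefore one of the at most two components of $G-v$. So at most 18 solutions are not witnesses.
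\end{myproof}

\end{document}
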